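\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\out}{out}

\title{\bf Sharp Bounds on the Controllability Volume\\ Lost to Locality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conger, Lin, Wierman and Mazumdar defined a controllability volume for systems with locality constraints and gave a rank condition under which the constraints cost nothing. This paper determines what they can cost when the condition fails. Consider systems on a connected graph with invertible dynamics, node-wise actuation, subsystems of any dimension, and coupling of total rank at most $q$ across each edge. Suppose that some closed-loop map of radius $r-1\ge1$ reaches the origin in $T_0\ge2$ steps with at most $\kappa$ times the minimum energy. Then, for every horizon $T\ge T_0$, locality of radius $r$ divides the squared volume by at most $\kappa^{q(T_0-1)\gamma_r}$, where $\gamma_r$ is the fractional number of edges that must be cut to split the graph into clusters of radius $r$. On every graph the exponent is exact for infinitely many $q$, and it is within a factor of four for all $q\ge2$. On expanders, stable and well-conditioned systems lose a factor exponential in the network size, even at logarithmic radius. On paths, we characterize all limiting curves of loss per node against radius. We also give two-sided bounds for communication speed constraints.
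\end{abstract}

\section{Introduction}
The designer of a large network, such as a power grid, must decide how far measurements are sent and how far a disturbance may spread. These choices often precede the choice of a control objective, so it is useful to judge them by a measure that needs no objective. The classical measure of this kind is the determinant of the controllability Gramian, which is the squared volume reachable with unit energy.

Conger, Lin, Wierman and Mazumdar \cite{conger} used system level synthesis (SLS) \cite{sls} to extend this volume to systems with locality, communication and actuation constraints. Building on Li and Amo Alonso \cite{li}, they proved that feasible constraints leave the volume unchanged if a rank condition holds. In their experiments, actuation delay erodes the volume gradually, while a locality constraint is either free or infeasible. They therefore suggest reading off the constrained volume from feasibility and the rank condition. Li and Amo Alonso, whose rank condition involves no terminal constraint, also report that feasible locality constraints are typically free. Neither paper bounds the loss when the rank condition fails.

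More is known for quadratic costs. On graphs of subexponential growth and under uniform regularity assumptions, the loss from truncating the optimal gain decays exponentially in the radius \cite{shin}. Zhou and Matias \cite{zhou} recently proved exponential decay for exactly localized SLS as the radius and horizon grow, under an additional local deadbeat assumption. One might thus hope to improve \cite{conger} by showing that feasible locality constraints are always free, or at least exponentially cheap. We show that both statements are false and find the law that replaces them.

\textbf{Contributions.} We work under Assumption~\ref{ass}: the dynamics are invertible, each edge carries coupling of rank at most $q$, and a local deadbeat controller uses at most $\kappa$ times the minimum energy over $T_0$ steps. The loss is $L=\log(V_c/Y_c^2)$, where $V_c$ is the Gramian determinant and $Y_c$ is the constrained volume.
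\begin{itemize}[nosep,leftmargin=*]
\item For locality of radius $r\ge2$ and every horizon $T\ge T_0$, we prove $L\le q(T_0-1)\gamma_r\log\kappa$, where $\gamma_r$ is the fractional cut number \eqref{eq:gamma} (Theorem~\ref{thm:upper}).
\item On every connected graph, we construct systems showing that this is the exact supremum whenever $q$ is a multiple of an integer determined by the graph and $r$. For all other $q$ the supremum is at least $\lfloor(q-1)\gamma_r\rfloor(T_0-1)\log\kappa$. Similar bounds hold for communication speed (Theorem~\ref{thm:lower}, Corollary~\ref{cor:main}).
\item On paths, the losses of one system at different radii share a single linear budget, and every nonincreasing curve within that budget occurs in the limit of long paths (Theorem~\ref{thm:path}).
\end{itemize}
For $q\ge2$, the worst loss per node is therefore of order $1/r$ on large lattices. On expanders it stays bounded below until some ball contains more than half of the network (Section~\ref{sec:networks}).

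Several tools come from other fields. The number $\gamma_r$ is Lov\'asz's fractional splitting value \cite{lovasz}, unnormalized and with clusters bounded in radius instead of size. Counting boundary equations, and defeating that count with a generic sparse matrix, are the two halves of the Bartholdi--Kielak characterization of amenable groups \cite{bartholdi}, where the counting is credited to Tamari. Theorem~\ref{thm:path} uses minimal-span bases from coding theory \cite{trellis}. Partitions were used to bound unconstrained control energy in \cite{pzb}.

\textbf{Notation.} The graph $\G=(\V,\E)$ is finite, undirected and connected, with $n\ge2$ nodes. For $S\subseteq\V$, the sets $\E(S)$ and $\partial S$ contain the edges with two endpoints and with exactly one endpoint in $S$. For $c\in\R^\V$ we write $c(S)=\sum_{i\in S}c_i$. A set of nodes is \emph{$r$-local} if it lies within distance $r$ of some node. Signals are bold and $\sigma$ delays a signal by one step. The matrix $A^T$ is a power, $A^\top$ is a transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. Volume is normalized so that the unit ball has volume one.

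\section{Motivation \& Background}
We first recall the unconstrained volume and then the closed-loop maps on which constraints are placed.

\subsection{Classical Controllability of a Network}
Node $i$ has $N_{x,i}\ge1$ states and $N_{u,i}\ge0$ inputs, with totals $N_x$ and $N_u$. The dynamics are
\begin{equation}\label{eq:dyn}
x(t+1)=Ax(t)+Bu(t),
\end{equation}
where $B$ is block diagonal and the block $A_{ij}$ vanishes unless $i=j$ or $ij\in\E$. The \emph{coupling rank} is the maximum of $\rank A_{ij}+\rank A_{ji}$ over the edges. It equals two for the swing equations studied in \cite{conger}. Let
\[
W_T=\sum_{t=0}^{T-1}A^tBB^\top(A^\top)^t,\qquad V_c=\det W_T .
\]
If $W_T\succ0$, the least energy that steers $x_0$ to zero in $T$ steps is $h_T(x_0)=(A^Tx_0)^\top W_T^{-1}A^Tx_0$. Applying our results to $(A^\top,C^\top)$ gives the corresponding statements for observability.

\subsection{Closed-Loop Maps}
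A \emph{trajectory of horizon $T$} is a solution $\mathbf s=(x(t),u(t))_{t\ge0}$ of \eqref{eq:dyn} that vanishes for $t\ge T$. Its energy is $\sum_t\|u(t)\|^2$. It is \emph{null} if $x(0)=0$, in which case its input determines it. A \emph{closed-loop map} $\phi=(\phi_x,\phi_u)$ of horizon $T$ is a linear map that sends each $x_0$ to a trajectory of horizon $T$ starting at $x_0$. Each column of $\phi$ belongs to a state, and so to a node. If such a map exists and $A$ is invertible, then $[A^{T-1}B\ \cdots\ B]$ is onto and $W_T\succ0$.

\section{Constrained Systems}
Given radii $\rho=(\rho_t)_{t\ge0}$, a signal \emph{lies in the window of node $i$} if at each time $t$ its states and inputs vanish at all nodes farther than $\rho_t$ from $i$. A closed-loop map is \emph{admissible} if each column lies in the window of its node. A \emph{schedule} is a nondecreasing integer sequence with $\rho_t\ge\min\{t,2\}$. This covers the two spatial constraints of \cite{conger}, as well as their combination:
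\begin{itemize}[nosep,leftmargin=*]
\item \textbf{Locality} of radius $r\ge2$: $\rho_t=r$.
\item \textbf{Communication speed} $v\ge1$: $\rho_t=\lfloor vt\rfloor$.
\end{itemize}
We measure distance between subsystems, as in \cite{li}; Remark~\ref{rem:scalar} treats distance between scalar states. The constrained volume of \cite{conger} and its loss are
\[
Y_c=\operatorname{volume}\Big\{A^Tx_0:\min_{\phi\text{ admissible}}\|\phi_ux_0\|^2\le1\Big\},\qquad L=\log\frac{V_c}{Y_c^2},
\]
where $\phi$ has horizon $T$. As in \cite{conger}, the minimizing map may depend on $x_0$.

We need the following form of the volume formula in \cite{conger}. Let $\K$ be the space of null trajectories of horizon $T$, and let $\K_\rho$ be the span of those that lie in the window of some node. The \emph{rank defect} is $\delta=\dim\K-\dim\K_\rho$, and the rank condition of \cite{conger} expresses $\delta=0$. Suppose that $A$ is invertible and $\phi$ is admissible. The other admissible maps arise by adding to each column an arbitrary null trajectory in its window. Hence, if $x_0$ has no zero entry, the achievable trajectories from $x_0$ form the set $\phi x_0+\K_\rho$. Let $\Pi$ and $\Pi_\rho$ be the orthogonal projections onto the input parts of $\K$ and $\K_\rho$. The least energies on $\phi x_0+\K$ and $\phi x_0+\K_\rho$ are the quadratic forms of
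\[
P=\phi_u^\top(I-\Pi)\phi_u=(A^T)^\top W_T^{-1}A^T,\qquad P_\rho=\phi_u^\top(I-\Pi_\rho)\phi_u .
\]
Vectors with a zero entry do not affect the volume, so
\begin{equation}\label{eq:det}
L=\log\det P_\rho-\log\det P,\qquad 0\prec P\preceq P_\rho,\qquad \rank(P_\rho-P)\le\delta .
\end{equation}

A small example already shows that a feasible locality constraint need not be free.

\begin{example}[A Tridiagonal Chain]\label{ex:chain}
Take a path of $2m+1$ scalar nodes with a unit actuator at each odd node. Let $A[i,i\pm1]=1$, and let $A[i,i]$ equal $\alpha\ne0$ at odd nodes and $0$ at even nodes. For $T\ge2$ and every radius $2\le r<m$,
\[
\frac{Y_c^2}{V_c}=1-\frac1{1+\alpha^2+\dots+\alpha^{2(T-1)}} .
\]
To see this, let $\zeta$ be the unit vector proportional to $(1,0,-1,0,1,\dots)$, so that $A\zeta=\alpha\zeta$. If $Ax=0$, the even rows make the odd part of $x$ a multiple of $\zeta$. This multiple is zero because $\zeta^\top Ax=0$, and the odd rows then give $x=0$. So $A$ is invertible.

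A trajectory is determined by $x_0$ and the odd parts $p(1),\dots,p(T-1)$ of its states. These are free, except that $p(T-1)$ must be a multiple of $\zeta$. No window contains both ends of the path, so admissible columns have $p(T-1)=0$. Each single entry of $x_0,p(1),\dots,p(T-2)$ generates a trajectory within distance two. For $x_0$ without zero entries, locality therefore imposes exactly $\zeta^\top x(T-1)=0$. Since $A$ is symmetric and $BB^\top\zeta=\zeta$, the scalar mode $\zeta^\top x$ splits off orthogonally. The constraint removes its last input, which lowers its Gramian $\sum_{t<T}\alpha^{2t}$ by one.
\end{example}

The ratio in Example~\ref{ex:chain} takes every value in $(0,1)$, so a bound on $L$ needs a quantitative form of feasibility. Fix integers $q\ge1$ and $T_0\ge2$, a real number $\kappa>1$, and put $\tau=T_0-1$.

\begin{assumption}\label{ass}
The matrix $A$ is invertible and the coupling rank is at most $q$. There is a closed-loop map $\psi$ of horizon $T_0$, admissible for the radii $\min\{\rho_t,\rho_{t+1}-1\}$, such that $\|\psi_ux_0\|^2\le\kappa\,h_{T_0}(x_0)$ for all $x_0$.
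\end{assumption}

For locality $r$, the map $\psi$ has radius $r-1$. For speed $v$, it has the same speed $v$. The energy bound holds whenever $\kappa\ge\|\psi_u\|^2\|A^{-1}\|^{2T_0}\|W_{T_0}\|$, so $\kappa$ is independent of the network size in a uniformly conditioned family. Invertibility is needed because $Y_c=0$ for singular $A$.

The graph enters through one number. A \emph{fractional partition} assigns weights $\lambda_S\ge0$ to the nonempty $r$-local sets so that $\sum_{S\ni i}\lambda_S=1$ for each node $i$. The \emph{fractional cut number} is
\begin{equation}\label{eq:gamma}
\gamma_r=\min_\lambda\ \frac12\sum_S\lambda_S|\partial S| .
\end{equation}
Summing degrees gives $\sum_S\lambda_S(2|\E(S)|+|\partial S|)=2|\E|$. Linear programming duality then yields
\begin{equation}\label{eq:dual}
\gamma_r=|\E|-\min\big\{c(\V):\ c\in\R^\V,\ c(S)\ge|\E(S)|\text{ for all $r$-local }S\big\}.
\end{equation}
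Let $q_0=q_0(\G,r)$ be the least positive integer such that $q_0c$ is integral for some minimizer $c$ of \eqref{eq:dual}. It exists because the program has rational data. Define
\[
k_r=\begin{cases}q\gamma_r&\text{if $q_0$ divides $q$,}\\ \lfloor(q-1)\gamma_r\rfloor&\text{otherwise.}\end{cases}
\]
The following elementary facts are proved in Appendix~\ref{app:gamma}.

\begin{proposition}\label{prop:gamma}
\begin{enumerate}[nosep,label=(\alph*)]
\item The least number of edges cut by a partition of $\V$ into $r$-local sets lies between $\gamma_r$ and $2\gamma_r$.
\item We have $\gamma_r\ge\frac n2\min_S|\partial S|/|S|$, where $S$ ranges over nonempty $r$-local sets. Equality holds if $\G$ is vertex-transitive.
\item If $\V$ is $r$-local then $\gamma_r=0$. Otherwise $\gamma_r\ge1$. In particular, $k_r\ge q\gamma_r/4$ for $q\ge2$.
\end{enumerate}
\end{proposition}

\section{Results}
Theorem~\ref{thm:upper} bounds the loss, and Theorem~\ref{thm:lower} constructs systems that approach the bound. Corollary~\ref{cor:main} combines them. Theorem~\ref{thm:path} describes how the loss of a single system on a path can vary with the radius.

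\subsection{Bounding the Loss}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumption~\ref{ass} hold for a schedule $\rho$. Let $T\ge T_0$ and $r=\rho_{T-T_0}$. Then $\delta\le\tau q\gamma_r$ and $L\le\tau q\gamma_r\log\kappa$.
\end{theorem}

Let $\N$ be the space of null trajectories of horizon $T_0$. Let $\N(S)$ be the subspace supported on the nodes of $S$, and let $\N_r$ be the sum of $\N(S)$ over all $r$-local $S$. Put $d_r=\dim\N-\dim\N_r$. The theorem is the combination of the next two lemmas.

\begin{lemma}\label{lem:count}
Under Assumption~\ref{ass}, $d_r\le\tau q\gamma_r$ for every $r\ge0$.
\end{lemma}

\begin{proof}
Put $\chi_i=T_0N_{u,i}-N_{x,i}$. Since $W_{T_0}\succ0$, we have $\dim\N=\chi(\V)$.

Given $S$, apply arbitrary inputs on $S$ for $T_0$ steps to the isolated subnetwork on $S$, starting from zero. Require that its state vanish at time $T_0$. Require also that $A_{ji}x_i(t)=0$ for $i\in S$, $j\notin S$ and $1\le t\le\tau$. Every solution, extended by zero, lies in $\N(S)$. Counting unknowns and equations gives
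\begin{equation}\label{eq:count}
\dim\N(S)\ge\chi(S)-\tau\sum_{i\in S,\,j\notin S}\rank A_{ji}.
\end{equation}

Choose $\dim\N_r$ scalar coordinates of a trajectory such that restriction to them is injective on $\N_r$. Let $\nu_i$ count the chosen coordinates at node $i$. If $S$ is $r$-local, an element of $\N(S)$ is determined by the chosen coordinates in $S$, so $\nu(S)\ge\dim\N(S)$.

Let $\lambda$ attain \eqref{eq:gamma}. For an edge $e=ij$, the sets containing $i$ but not $j$ have total weight $\mu_e=1-\sum_{S\supseteq\{i,j\}}\lambda_S$. The same holds with $i$ and $j$ exchanged, so $\sum_e\mu_e=\gamma_r$. Summing \eqref{eq:count} with weights $\lambda_S$ gives
\[
\dim\N_r=\sum_S\lambda_S\nu(S)\ge\chi(\V)-\tau\sum_{e=ij\in\E}\mu_e(\rank A_{ij}+\rank A_{ji})\ge\dim\N-\tau q\gamma_r.\qedhere
\]
\end{proof}

The second lemma shows that only the last $T_0$ steps matter. It cancels a residual in the dynamics with a local deadbeat response, a device also used in \cite{zhou}.

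\begin{lemma}\label{lem:tail}
In the setting of Theorem~\ref{thm:upper}, $\delta\le d_r$ and $L\le\delta\log\kappa$.
\end{lemma}

\begin{proof}
Put $T_1=T-T_0$. For a trajectory $\mathbf s$ of horizon $T$, let $\bar{\mathbf s}$ agree with $\mathbf s$ for $t<T_1$ and vanish afterwards. Let $\mathbf s'=\bar{\mathbf s}+\sigma^{T_1}\psi x(T_1)$. We claim that
\begin{equation}\label{eq:splice}
\mathbf s'\in\psi x(0)+\K_\rho .
\end{equation}
This is clear if $T_1=0$, so suppose $T_1\ge1$. On finitely supported signals define
\[
(Z\mathbf s)(0)=x(0),\qquad (Z\mathbf s)(t+1)=x(t+1)-Ax(t)-Bu(t),\qquad \Psi\mathbf w=\sum_t\sigma^t\psi w(t).
\]
Then $Z\Psi=I$, so $Z(I-\Psi Z)=0$.

Let $\mathbf e$ be a state and input signal supported at one node $i$ and one time $t<T_1$. Then $Z\mathbf e$ has a part at time $t$ on node $i$, and a part at time $t+1$ within distance one of $i$. For $0\le t'<T_0$, the image of the first part under $\Psi$ is within distance $\rho_{t'}$ of $i$ at time $t+t'$. The image of the second is within distance $1+(\rho_{t'+1}-1)$ at time $t+1+t'$. Both images vanish at all other times, and $t+1+t'<T$. Since $\rho$ is nondecreasing, $(I-\Psi Z)\mathbf e$ is a null trajectory of horizon $T$ in the window of $i$.

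The signal $\bar{\mathbf s}$ is a sum of such signals $\mathbf e$, so $(I-\Psi Z)\bar{\mathbf s}\in\K_\rho$. Also $Z\bar{\mathbf s}$ equals $x(0)$ at time $0$, equals $-x(T_1)$ at time $T_1$, and vanishes otherwise. Thus $(I-\Psi Z)\bar{\mathbf s}=\mathbf s'-\psi x(0)$, which proves \eqref{eq:splice}.

If $\mathbf s\in\K$, then $\mathbf s'\in\K_\rho$ and $\mathbf s-\mathbf s'\in\sigma^{T_1}\N$. Hence $\K=\K_\rho+\sigma^{T_1}\N$. As $r=\rho_{T_1}$, we have $\sigma^{T_1}\N_r\subseteq\K_\rho$. Therefore $\delta\le d_r$.

Now let $\mathbf s$ have minimum energy among the trajectories from $x_0$. Its part from time $T_1$ onward has energy at least $h_{T_0}(x(T_1))$, so $\mathbf s'$ has energy at most $\kappa h_T(x_0)$. The map $\psi$ is admissible for horizon $T$, so \eqref{eq:splice} gives $P_\rho\preceq\kappa P$. By \eqref{eq:det}, the eigenvalues of $P^{-1}P_\rho$ lie in $[1,\kappa]$, and at most $\delta$ of them differ from one. Hence $L\le\delta\log\kappa$.
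\end{proof}

\subsection{Constructing Systems with the Largest Loss}

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $\G,q,T_0,\kappa$, a radius $r\ge1$, and $\varepsilon\in(0,\frac12]$. There is a stable system on $\G$, with $qT_0\deg(i)$ states at node $i$ and with the singular values of $A$ in $[\varepsilon,1+\varepsilon]$, that satisfies Assumption~\ref{ass} for every schedule. For every $T\ge T_0$ and every schedule with $\rho_{T-1}\le r$, its loss satisfies
\[
L\ge\tau k_r\log\kappa_\varepsilon,\qquad\text{where}\quad\kappa_\varepsilon=1+\frac{(\kappa-1)(1-\varepsilon)^2}{(1+\varepsilon)^2+13\varepsilon^2\kappa}.
\]
\end{theorem}

The construction places $k_r$ extra actuators whose effect cannot be cancelled in one step within any ball. A local controller must then leave them idle for the last $\tau$ steps. The dual program \eqref{eq:dual} determines their positions.

Let $q\G$ be the multigraph with $q$ copies of each edge of $\G$. Given an orientation of $q\G$ and a set $J$ of its arcs, let $J(S)$ count the arcs of $J$ with tail in $S$, and let $\out(S)$ count all arcs from $S$ to $\V\setminus S$.

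\begin{lemma}\label{lem:orient}
There are an orientation of $q\G$ and a set $J$ of $k_r$ arcs such that $J(S)\le\out(S)$ for every $r$-local set $S$.
\end{lemma}

Give each arc $e$ two \emph{ports}: $e^-$ at its tail and $e^+$ at its head. Call $e^-$ \emph{marked} if $e\in J$; all other ports are unmarked. A square matrix indexed by ports is \emph{compatible} if each nonzero entry either joins two ports at the same node or has row $e^+$ and column $e^-$ for some arc $e$.

\begin{lemma}\label{lem:generic}
There is a compatible matrix $M$ with $\|M-I\|\le\varepsilon$ and the following property. If $p$ is supported on the ports of an $r$-local set and $Mp$ vanishes at every unmarked port, then $p=0$.
\end{lemma}

Both lemmas are proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the columns of $F$ be the unit vectors of the marked ports, and let $\beta=(1-\varepsilon)\sqrt{\kappa-1}$. The state is $x=(p_0,\dots,p_\tau)$, where each $p_j$ is indexed by ports. The input is $u=(a,b)$, where $a$ is indexed by ports and $b$ by marked ports. Every coordinate is located at the node of its port. Define
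\begin{equation}\label{eq:loop}
\begin{aligned}
p_0(t+1)&=\varepsilon p_\tau(t)+a(t),\\
p_1(t+1)&=Mp_0(t)+\beta Fb(t),\\
p_j(t+1)&=p_{j-1}(t),\qquad 2\le j\le\tau .
\end{aligned}
\end{equation}
The matrix $B$ is block diagonal. For $i\ne j$, $\rank A_{ji}$ is at most the number of arcs from $i$ to $j$, so the coupling rank is at most $q$. Each singular value of $A$ is $\varepsilon$, $1$, or a singular value of $M$, and so lies in $[\varepsilon,1+\varepsilon]$. Moreover $A^{T_0}=\varepsilon\diag(M,\dots,M)$. Thus $\theta=\|A^{T_0}\|\le\frac32\varepsilon\le\frac34$, and $A$ is stable.

Over $T_0$ steps, the Gramian of the input $a$ alone is $W^a=\diag(I,MM^\top,\dots,MM^\top)$. The full Gramian is
\begin{equation}\label{eq:gram}
W_{T_0}=W^a+\diag(\varepsilon^2\beta^2FF^\top,0,\dots,0)+\beta^2Q,\qquad Q=\diag(0,FF^\top,\dots,FF^\top).
\end{equation}
Here $Q$ is an orthogonal projection of rank $\tau k_r$, and $\beta^2Q$ is the contribution of the last $\tau$ values of $b$.

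\emph{Step 1: Assumption~\ref{ass} holds.} Let $\psi$ be the response under $a=-\varepsilon p_\tau$ and $b=0$. Then $p_j(t)=0$ for $t>j$, so $\psi$ has horizon $T_0$. The matrix $M$ acts on a nonzero vector only at $t=0$. Each column of $\psi$ is therefore at its own node at time zero and within distance one afterwards. This meets the support requirement for every schedule.

The controllability matrix of $a$ over $T_0$ steps is square and invertible. Hence $\|\psi_ux_0\|^2=y^\top(W^a)^{-1}y$ with $y=A^{T_0}x_0$. Since $MM^\top\succeq(1-\varepsilon)^2I$, equation \eqref{eq:gram} gives $W_{T_0}\preceq\kappa W^a$. It follows that $\|\psi_ux_0\|^2\le\kappa h_{T_0}(x_0)$.

\emph{Step 2: the input $b$ is idle at the end.} Take a column of any admissible map of horizon $T$, and let $T-\tau\le t\le T-1$. By \eqref{eq:loop},
\[
Mp_0(t)+\beta Fb(t)=p_1(t+1)=p_{T-t}(T)=0 .
\]
So $Mp_0(t)$ vanishes at the unmarked ports. Since $\rho_t\le r$, Lemma~\ref{lem:generic} gives $p_0(t)=0$, and then $b(t)=0$. By linearity, these values of $b$ vanish in $\phi x_0$ for every admissible $\phi$ and every $x_0$.

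The remaining inputs have Gramian $W'=W_T-\beta^2Q\succeq W^a\succ0$. Thus $\|\phi_ux_0\|^2\ge(A^Tx_0)^\top(W')^{-1}A^Tx_0$, and $Y_c^2\le\det W'$. Consequently
\begin{equation}\label{eq:ratio}
\frac{V_c}{Y_c^2}\ge\det\big(I+\beta^2Q(W')^{-1}Q\big)\ge\Big(1+\frac{\beta^2}{\|W'\|}\Big)^{\tau k_r}.
\end{equation}

\emph{Step 3: bounding $W'$.} We have $0\preceq W_T-W_{T_0}\preceq\sum_{l\ge1}A^{lT_0}W_{T_0}(A^{lT_0})^\top$ and $\|W_{T_0}\|\le\kappa\|W^a\|\le\frac94\kappa$. Therefore
\[
\|W_T-W_{T_0}\|\le\frac{\theta^2}{1-\theta^2}\cdot\frac94\kappa\le\frac{81}7\varepsilon^2\kappa\le12\varepsilon^2\kappa .
\]
By \eqref{eq:gram}, $\|W_{T_0}-\beta^2Q\|\le(1+\varepsilon)^2+\varepsilon^2\kappa$. Hence $\|W'\|\le(1+\varepsilon)^2+13\varepsilon^2\kappa$, and \eqref{eq:ratio} finishes the proof.
\end{proof}

\begin{corollary}[Worst-Case Loss]\label{cor:main}
Fix $\G,q,T_0,\kappa$, a schedule $\rho$, and $T\ge T_0$. Let $\Lambda$ be the supremum of $L$ over all systems on $\G$, of any dimensions, that satisfy Assumption~\ref{ass}. Then
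\[
\tau\,k_{\rho_{T-1}}\log\kappa\ \le\ \Lambda\ \le\ \tau q\,\gamma_{\rho_{T-T_0}}\log\kappa .
\]
In particular, for locality of radius $r\ge2$ and every multiple $q$ of $q_0(\G,r)$,
\[
\Lambda=q\,(T_0-1)\,\gamma_r\log\kappa,
\]
and the largest rank defect is $q(T_0-1)\gamma_r$. For every $q\ge2$, the supremum under locality is at least one quarter of the displayed value.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and \ref{thm:lower} and let $\varepsilon\to0$, so that $\kappa_\varepsilon\to\kappa$. The defect is an integer and $\delta\ge L/\log\kappa$ by Lemma~\ref{lem:tail}, so $\delta\ge\tau k_r$ for small $\varepsilon$. The last claim follows from Proposition~\ref{prop:gamma}(c).
\end{proof}

For $q\ge2$, Assumption~\ref{ass} therefore guarantees that locality is free only in the trivial case where one ball covers the whole graph. The lower bound also applies to controllers chosen before $x_0$ is known, since their volume is at most $Y_c$.

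\begin{remark}\label{rem:scalar}
The formal definitions in \cite{conger} measure distance between scalar states along the directed support graph of $A$. This agrees with our convention when the subsystems are scalar and the support of $A$ is symmetric with graph $\G$, as in Example~\ref{ex:chain}. Theorem~\ref{thm:lower} also holds in that convention for locality $r\ge T_0$. The scalar windows are contained in ours, so Step~2 is unchanged. The columns of $\psi$ involve only states within $T_0$ steps of their source and inputs acting on such states, so the constraint is feasible and the loss is finite.
\end{remark}

\subsection{Loss as a Function of the Radius}
The system in Theorem~\ref{thm:lower} depends on $r$. We now ask which curves $r\mapsto L_r$ a single system can produce, where $L_r$ is its loss under locality $r$. Such a curve is nonnegative and nonincreasing. On long paths there is exactly one further restriction.

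\begin{theorem}[Loss Curves on Paths]\label{thm:path}
Let $\G$ be the path on $n$ nodes, and fix $r_1\ge2$.
\begin{enumerate}[nosep,label=(\alph*)]
\item If Assumption~\ref{ass} holds for locality $r_1$, then for every $T\ge T_0$,
\[
(2r_1+1)L_{r_1}+2\sum_{r>r_1}L_r\le(n-1)\,\tau q\log\kappa .
\]
\item Let $(\ell_r)_{r\ge r_1}$ be nonnegative and nonincreasing, with $(2r_1+1)\ell_{r_1}+2\sum_{r>r_1}\ell_r\le\tau q\log\kappa$. Then there are systems as in (a), one for each $n$, such that $L_r/n\to\ell_r$ as $n\to\infty$ for every $r\ge r_1$ and $T\ge T_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The \emph{interval} of a nonzero element of $\N$ is the smallest subpath containing its support. Its \emph{length} is the number of edges in that subpath. Choose a basis of $\N$ with least total length.

Basis vectors with the same leftmost node have linearly independent components at that node. Otherwise, a combination vanishing there could replace the longest vector involved and reduce the total length. The same holds for rightmost nodes. Hence the interval of a linear combination contains the interval of every basis vector that it involves. For each subpath $S$, the space $\N(S)$ is thus spanned by the basis vectors it contains.

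Suppose that an edge splits the path into $S$ and $S'$. By \eqref{eq:count}, the number of basis vectors whose interval contains this edge is
\[
\dim\N-\dim\N(S)-\dim\N(S')\le\tau q .
\]
So the total length is at most $(n-1)\tau q$.

A vector of length at most $2r$ lies in $\N_r$. Therefore $d_r\le g_r$, where $g_r$ counts the basis vectors of length at least $2r+1$. A basis vector of length $l$ contributes at most $l$ to $(2r_1+1)g_{r_1}+2\sum_{r>r_1}g_r$. Assumption~\ref{ass} holds for every $r\ge r_1$, so Lemma~\ref{lem:tail} gives $L_r\le g_r\log\kappa$. This proves (a).

(b) Put $\omega=\tau q\log\kappa$. First consider a path with $2R+1$ edges, where $R\ge r_1$. Let $c$ be zero at its two ends and one elsewhere. An $R$-local set $S$ misses an end. If all edges are directed toward that end, the edges of $\E(S)$ have distinct heads, which are interior nodes in $S$. So $c$ is feasible in \eqref{eq:dual} and $\gamma_R\ge1$. Cutting the middle edge gives $\gamma_R\le1$. Hence $c$ is optimal, $q_0=1$ and $k_R=q$.

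Call the system of Theorem~\ref{thm:lower} on this path, for radius $R$, an \emph{$R$-block}. For $r>R$ the whole block is $r$-local, so $L_r=0$. For $r_1\le r\le R$ we have $L_r\ge\tau q\log\kappa_\varepsilon$. The weights of these radii in (a) sum to $2R+1$. Part (a) therefore forces $L_r\to\omega$ for each of them as $\varepsilon\to0$, uniformly in $T$.

On the path with $n$ nodes, place $\lfloor(n-1)(\ell_R-\ell_{R+1})/\omega\rfloor$ copies of the $R$-block for each $R\ge r_1$, all on edge-disjoint subpaths. They fit because $\ell_r\to0$ and
\[
\sum_{R\ge r_1}(2R+1)(\ell_R-\ell_{R+1})=(2r_1+1)\ell_{r_1}+2\sum_{r>r_1}\ell_r\le\omega .
\]
Take their direct sum, and add at every node an uncoupled scalar system $x(t+1)=x(t)/2+u(t)$, which has no loss. Assumption~\ref{ass} passes to this direct sum.

A ball of radius $r$ meets a subpath in a set that is $r$-local in the subpath. Hence $\K_\rho$ is the direct sum of the corresponding spaces of the summands, and the losses add by \eqref{eq:det}. For each $n$, choose $\varepsilon$ so that the losses of every block used are within $1/n$ of their limits. Dominated convergence gives $L_r/n\to\sum_{R\ge r}(\ell_R-\ell_{R+1})=\ell_r$.
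\end{proof}

The limiting loss per node on paths is therefore summable in $r$. After scaling by a constant, every summable nonincreasing rate of decay occurs.

\section{Consequences for Specific Networks}\label{sec:networks}

\subsection{Rings and Lattices}
Let $\G$ be the torus $\mathbb Z_m^d$ with $m\ge2r+2$ and $r\ge1$. An axis-parallel cycle that meets an $r$-local set $S$ contains at most $2r+1$ nodes of $S$ and at least two edges of $\partial S$. A cube with $2\lfloor r/d\rfloor+1$ nodes per side is $r$-local. Proposition~\ref{prop:gamma}(b) gives
\[
\frac{dn}{2r+1}\le\gamma_r\le\frac{dn}{2\lfloor r/d\rfloor+1}.
\]
In particular, $\gamma_r=n/(2r+1)$ on a ring. Fix $d$, $q\ge2$, $T_0$ and $\kappa$. By Corollary~\ref{cor:main}, the worst loss per node is $\Theta(1/r)$ under locality $r\ge2$. Under speed $v\ge1$ it is $\Theta(1/(vT))$, provided that $T\ge2T_0$ and $m\ge2vT$.

This does not conflict with the exponential rates in \cite{shin,zhou}, which concern differences of quadratic costs. The volume compares energies by their ratio. For a stable system with a long horizon, the constrained and unconstrained energies can both be tiny while their ratio stays away from one.

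\subsection{Expanders}
Let $\G$ be $3$-regular with $|\partial S|\ge\eta|S|$ whenever $|S|\le n/2$. Let $r^*$ be the largest radius at which every ball has at most $n/2$ nodes, so that $r^*\ge\log_2n-O(1)$. Proposition~\ref{prop:gamma}(b) gives $\gamma_{r^*}\ge\eta n/2$.

Apply Theorem~\ref{thm:lower} with $r=r^*$, $q=T_0=2$, $\kappa=3$ and $\varepsilon=0.1$, for which $\kappa_\varepsilon=1+1.62/1.6>2$. The resulting system is stable and has twelve states per node. The singular values of $A$ lie in $[0.1,1.1]$, and the estimates in the proof place the eigenvalues of $W_T$ in $[0.81,3.22]$ for all $T\ge2$. A fully decentralized static feedback brings it to rest in two steps. Nevertheless,
\[
0<Y_c^2\le2^{-\lfloor\eta n/2\rfloor}\,V_c\qquad\text{for all }T\ge2\text{ and all radii }2\le r\le r^* .
\]

\section{Concluding Remarks}
Feasibility cannot replace the rank condition of \cite{conger}. Under Assumption~\ref{ass}, the largest rank defect and the largest loss of log-volume under locality are both proportional to the fractional cut number, with an exact constant when $q_0$ divides $q$. Two gaps remain. For other $q$, our lower bound has $\lfloor(q-1)\gamma_r\rfloor$ in place of $q\gamma_r$. For communication speed, the two bounds use the radii at times $T-1$ and $T-T_0$. It would also be useful to find the analogue of Theorem~\ref{thm:path} for planar lattices.

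\appendix
\section{Proof of Lemma~\ref{lem:orient}}
Call $c\in\R^\V$ \emph{good} if $c(S)\ge q|\E(S)|$ for every $r$-local $S$. Singletons are local, so good vectors are nonnegative. We first find a good integer vector with $c(\V)=q|\E|-k_r$.

If $q_0$ divides $q$, take $q$ times the minimizer of \eqref{eq:dual} that defines $q_0$. Otherwise, start with $q-1$ times any minimizer. For each edge, add one further unit, divided between its endpoints in nonnegative shares. Every such division gives a good vector. Fix a rooted spanning tree and divide the units of non-tree edges arbitrarily. Working from the leaves to the root, give each non-root node the share in $[0,1)$ of its parent edge that makes its total an integer. Finally, round up the value at the root. The sum is
\[
\big\lceil(q-1)(|\E|-\gamma_r)+|\E|\big\rceil=q|\E|-\lfloor(q-1)\gamma_r\rfloor .
\]

Now let $c$ be a good integer vector with least sum. We claim that for every $X\subseteq\V$, at least $c(X)$ edges of $q\G$ meet $X$. Assign each edge meeting $X$ to one of its endpoints in $X$. Let $c'$ count these assignments on $X$ and agree with $c$ elsewhere. For an $r$-local set $S$,
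\[
c'(S\setminus X)\ge q|\E(S\setminus X)|,\qquad c'(S\cap X)\ge q|\E(S)\setminus\E(S\setminus X)| .
\]
Thus $c'$ is good, and minimality gives $c(X)\le c'(X)$. This is the claim.

By Hall's theorem, applied with $c_i$ copies of node $i$, each node $i$ can select $c_i$ incident edges of $q\G$ so that no edge is selected twice. Orient each selected edge away from the node that selected it. Orient the others arbitrarily, and let $J$ consist of them. Then $|J|=q|\E|-c(\V)\ge k_r$. Counting the arcs with tail in $S$ gives
\[
c(S)+J(S)=q|\E(S)|+\out(S).
\]
Hence $J(S)\le\out(S)$ when $S$ is $r$-local. Discarding arcs from $J$ until $|J|=k_r$ preserves this inequality. \qed

\section{Proof of Lemma~\ref{lem:generic}}
Treat the entries allowed in a compatible matrix as independent variables. Fix an $r$-local set $S_0$. Consider the submatrix whose columns are the ports at $S_0$ and whose rows are all unmarked ports. We verify Hall's condition for matching its columns to distinct rows through allowed entries.

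Let $X$ be a set of these columns, and let $S\subseteq S_0$ be the set of nodes with a port in $X$. Let $\pi$ be the number of ports at $S$. Let $z$ count the arcs leaving $S$ whose tail port is not in $X$. Then $|X|\le\pi-z$.

Each of the $\pi-J(S)$ unmarked ports at $S$ has an allowed entry in a column of $X$. So does the head port of each of the other $\out(S)-z$ arcs leaving $S$. These head ports are distinct, unmarked, and outside $S$. By Lemma~\ref{lem:orient}, the number of rows adjacent to $X$ is at least
\[
\pi-J(S)+\out(S)-z\ge\pi-z\ge|X| .
\]

A matching therefore exists, and some minor using all columns of the submatrix is a nonzero polynomial. The product of these minors over the finitely many choices of $S_0$ is also a nonzero polynomial. It is nonzero on a dense set of compatible matrices. Since $I$ is compatible, this set contains a matrix $M$ with $\|M-I\|\le\varepsilon$. For this $M$ every one of the submatrices has independent columns, as required. \qed

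\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}
(a) A partition is a fractional partition, which gives the lower bound. For the upper bound we use the rounding of Kleinberg and Tardos \cite{kt}. Draw sets independently with probabilities proportional to an optimal $\lambda$, and assign each node to the first draw containing it. The parts are $r$-local. An edge $e$ is cut only if the first draw meeting it contains just one endpoint. With $\mu_e$ as in Lemma~\ref{lem:count}, this has probability $2\mu_e/(1+\mu_e)\le2\mu_e$. The expected number of cut edges is thus at most $2\gamma_r$.

(b) The inequality follows from $\sum_S\lambda_S|S|=n$. In a vertex-transitive graph, the images of a minimizing set under all automorphisms cover every node equally often. Equal weights on these images give equality.

(c) If $\V$ is $r$-local, take $\lambda_\V=1$. Otherwise fix a spanning tree, and let $w_i$ be two minus the tree degree of $i$, so that $w(\V)=2$. Suppose that a nonempty proper subset $S$ induces $f$ components of the tree and has $b$ boundary edges in the tree. Then $f\le b$ and $w(S)=2f-b\le b\le|\partial S|$. Hence $\sum_S\lambda_S|\partial S|\ge w(\V)=2$ for every fractional partition. Finally, $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and $q-1\ge q/2$ for $q\ge2$. \qed

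\end{document}
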